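\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Strong vector equilibria under semidefinite constraints]
{On the Riccati structure and the stability of strong vector equilibria
under semidefinite constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Hs}{\mathbb H}
\newcommand{\Kmap}{\mathcal K}
\newcommand{\Mset}{\mathcal M}
\newcommand{\Qset}{\mathcal Q}
\newcommand{\Ric}{\mathcal R}
\newcommand{\Equi}{{\mathcal S}{\mathcal E}}
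\newcommand{\mf}{\varsigma}
\newcommand{\MPEC}{{\rm MPEC}}
\newcommand{\VEP}{{\rm VEP}}
\newcommand{\Der}{{\rm D}}
\newcommand{\id}{{\rm id}}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\Ncone}[2]{{\rm N}(#1;#2)}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\graph}{gph}

\begin{document}

\begin{abstract}
Optimality conditions for programs constrained by strong vector
equilibria rest on hypotheses that force these equilibria to persist
as the parameter varies. This paper investigates when they do persist
under semidefinite constraints. The main result is a converse to the
theory of the Riccati inequality. A system of complex linear matrix
inequalities in $n$ unknowns has a greatest solution in some cone
ordering, for matrix unknowns of every size and every strictly feasible
right-hand side, if and only if a linear change of variables turns it
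into a stabilizable system of coupled stochastic Riccati inequalities.
It suffices to test unknowns of size $\max\{2,\lfloor\sqrt n\rfloor\}$,
and this size cannot be lowered in general. For nonlinear problems with
at least two criteria, the Aubin property of the solution mapping under
canonical perturbations is characterized in terms of the data, without
convexity or monotonicity. It yields an error bound, an exact penalty
and a multiplier rule. With one real matrix constraint, it can hold only
if $n$ is a triangular number.
\end{abstract}

\maketitle


\section{Introduction and problem statement}

In a mathematical program with equilibrium constraints, a leader chooses
a parameter $\xi$, and the remaining variable $x\in\R^n$ has to solve a
lower-level problem depending on $\xi$ (see \cite{LuPaRa96}). In
\cite{Uder22}, Uderzo studied the programs
$$
  \min\varphi(\xi,x) \quad \hbox{ subject to } \quad x\in\Equi(\xi),\
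  \xi\in\Omega,  \leqno (\MPEC)
$$
in which $\Equi(\xi)$ is the set of strong solutions to the vector
equilibrium problem
$$
  \hbox{ find $x\in\Kmap(\xi)$ such that } f(\xi,x,z)\in C,
  \quad\forall z\in\Kmap(\xi).  \leqno  (\VEP(\xi))
$$
Here $C\subset\R^m$ is a closed, convex and pointed cone. His optimality
conditions come from penalizing the merit function
$$
  \mf(\xi,x)=\sup_{z\in\Kmap(\xi)}\dist{f(\xi,x,z)}{C}+\dist{x}{\Kmap(\xi)}.
$$
They require a subtransversality property of $\graph\Equi$ and a
condition ensuring the uniform error bound
$\dist{x}{\Equi(\xi)}\le\mf(\xi,x)/\gamma$. This bound implies that
$(\VEP(\xi))$ stays solvable as $\xi$ varies. If $\mf$ is Lipschitz, it
also gives the Aubin property of $\Equi$ (see \cite[Remark 3.4]{Uder22}).
Other sufficient conditions for local or global solvability are found in
\cite{Uder21,Uder22a,Uder24}.

A strong solution, however, solves all the scalarizations of a problem
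at once, so it is overdetermined. The above results leave open which
problems actually keep their strong solutions under perturbation. The
basic instance of this question is
\begin{equation}\label{eq:linear}
  f(\xi,x,z)=x-z,\qquad \Kmap(Q)=\{x\in\R^n:\ Lx\preceq Q\},
\end{equation}
where $L$ is a linear map into block diagonal self-adjoint matrices and
the parameter is $\xi=Q$. A strong solution is then a greatest element
of $\Kmap(Q)$. For scalar inequalities and the componentwise order,
Cottle and Veinott \cite{CotVei72} characterized the maps $L$ for which
such an element exists whenever $\Kmap(Q)\ne\varnothing$. For matrix
inequalities, the classical examples come from linear-quadratic control.
If $(F',F'')$ is a stabilizable pair, $E=(I\ \ 0)$ and $F=(F'\ \ F'')$,
then the Riccati inequality
$$
  E^*PE-F^*PF\preceq Q
$$
has a greatest solution $P$ in the Loewner order for every strictly
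feasible $Q$. Results of this kind go back to Willems \cite{Will71}, and
they extend to systems with multiplicative noise and Markov jumps (see
\cite{AitZho00,CoFrMa05,Damm04}). Pates and Rantzer \cite{PatRan24}
recently gave a version for general cones. All these works start from a
control system and obtain a greatest solution.

The main purpose of this paper is to reverse this implication. A Riccati
inequality keeps its form when its scalar unknowns are replaced by
matrices, as in the matricial relaxation of \cite{HeKlMc13}. Theorem
\ref{thm:riccati} shows that, over the complex field, the stabilizable
coupled stochastic Riccati inequalities are the \emph{only} systems which
have greatest solutions for all strictly feasible right-hand sides and
all matrix sizes. Nothing is assumed about the ordering cone or about a
matrix structure of $\R^n$. The state spaces, the dynamics and the
Loewner order are all recovered from the existence of strong solutions.
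No converse of this kind seems to have been known.

Two further results are obtained, over both the real and the complex
field. Theorem \ref{thm:single} characterizes the single matrix
inequalities that have greatest solutions with scalar unknowns. Theorem
\ref{thm:aubin} deals with nonlinear problems $(\VEP(\xi))$ and gives a
necessary and sufficient condition for the Aubin property of $\Equi$
under canonical perturbations. As for the polyhedral variational
inequalities of \cite{DonRoc96}, this property forces local
single-valuedness. It also yields the error bound needed in
\cite{Uder22}, and an optimality condition for $(\MPEC)$ with no further
qualification.

\begin{remark}[Scope]
The global results also cover linear problems with any number $m\ge2$ of
criteria, provided that strong solutions survive small perturbations of
the criteria (Remark \ref{rem:two}). Problems with fewer criteria than
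unknowns that lack this robustness are not classified here. No normal
form is claimed when only scalar unknowns are tested: Examples
\ref{ex:level} and \ref{ex:hexagon} show that the Riccati form may then
fail.
\end{remark}

The proofs use the rank bound of Barvinok and Pataki
\cite{Barv95,Pata98}, Barvinok's topological improvement of it for
bounded sets \cite{Barv01} (see also \cite{AuYPoo79}), and Choi's matrix
representation of linear maps \cite{Choi75}. The main new tool is Lemma
\ref{lem:key}, which treats the unbounded case by the Borsuk--Ulam
theorem. Related topological certificates for systems of real quadratic
forms appear in \cite{AgrLer12} and, for three forms, in
\cite{BleDun24}.

The paper is arranged as follows. Section \ref{Sect:2} translates strong
solvability into a rank condition and develops the topological tools.
Section \ref{Sect:3} contains the global results. Section \ref{Sect:4}
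deals with stability and optimality conditions for nonlinear problems.


\section{Notation and preliminaries}\label{Sect:2}

Throughout, $\F$ is $\R$ or $\Cx$, and $\Hs^k$ is the real space of
self-adjoint $k\times k$ matrices over $\F$. Its dimension $d(k)$ equals
$k(k+1)/2$ or $k^2$, respectively. The elements of
$\Hs=\Hs^{N_1}\times\dots\times\Hs^{N_b}$ are regarded as block diagonal
matrices acting on $\F^N=\F^{N_1}\oplus\dots\oplus\F^{N_b}$, with
$\langle Q,Z\rangle=\tr(QZ)$. The Loewner order is denoted by $\preceq$,
the positive semidefinite cone by $\Hs_+$, and adjoints by a star.

A \emph{block subspace} has the form $W=W_1\oplus\dots\oplus W_b$ with
$W_j\subseteq\F^{N_j}$, and its \emph{type} is $(\dim W_j)_j$. The
orthogonal projector onto $W$ is $\Pi_W$, and convergence of subspaces
means convergence of their projectors. Put $Q_W=\Pi_WQ\Pi_W$ and
$$
  \Hs(W)=\{Z\in\Hs:\ \ran Z\subseteq W\},\qquad
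  \Hs_+(W)=\Hs(W)\cap\Hs_+ .
$$
Write $d(W)=\dim\Hs(W)=\sum_jd(\dim W_j)$ and $d(Z)=d(\ran Z)$. By taking
Schur complements, one has for small $t>0$
\begin{equation}\label{eq:schur}
  S+tD+o(t)\succ0,\quad\hbox{ if } S\succeq0 \hbox{ and }
  D\succ0 \hbox{ on }\ker S.
\end{equation}

An \emph{ordering cone} is a closed, convex and pointed cone. The
positive dual cone of a set $G$ is
$G^+=\{y:\ \langle y,c\rangle\ge0,\ \forall c\in G\}$. Given an ordering
cone $C$, a point $x$ is \emph{$C$-greatest} in a set $K$ if
$x\in K\subseteq x-C$. It is then the unique maximizer over $K$ of
$\langle c,\cdot\rangle$ for each $c\in\inte C^+$. The symbols
$\partial\varphi$ and $\Ncone{\cdot}{\Omega}$ stand for the basic
(Mordukhovich) subdifferential and normal cone.

\subsection{Elements of Semidefinite Programming}

Fix a linear map $L:\R^n\to\Hs$, with $n\ge1$, and let $\Kmap(Q)$ be as
in \eqref{eq:linear}. Put
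$$
  \Qset=\{Q\in\Hs:\ Lx\prec Q\hbox{ for some }x\},\qquad
  \Mset(c)=\{Z\in\Hs_+:\ L^*Z=c\}.
$$
Define $L_W:\R^n\to\Hs(W)$ by $L_Wx=(Lx)_W$. Its adjoint is the
restriction of $L^*$ to $\Hs(W)$. If $L_W$ is onto, then
$I-\Pi_W\in\Qset$ by \eqref{eq:schur}.

For $Q\in\Qset$, semidefinite duality (see \cite[Section 5.3]{BonSha00})
gives
\begin{equation}\label{eq:duality}
  \sup_{x\in\Kmap(Q)}\langle c,x\rangle=\inf_{Z\in\Mset(c)}\langle Q,Z\rangle.
\end{equation}
Feasible $x$ and $Z$ are both optimal exactly when $(Q-Lx)Z=0$. If
$Q-Lx_0\succeq\delta I$, then
$\delta\tr Z\le\langle Q,Z\rangle-\langle c,x_0\rangle$ on $\Mset(c)$.
Hence, if $\Mset(c)\ne\varnothing$, the set of minimizers in
\eqref{eq:duality} is nonempty, compact and upper semicontinuous in
$Q\in\Qset$.

Call $Z\in\Mset(c)$ \emph{reduced} if $L^*$ is injective on
$\Hs(\ran Z)$. In that case $d(Z)\le n$. If $Z$ is not reduced, choose
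$0\ne D\in\Hs(\ran Z)$ with $L^*D=0$. One of the half-lines $Z\pm tD$
leaves $\Hs_+$, and its last point in $\Hs_+$ has a smaller range. So the
range of any element of $\Mset(c)$ contains the range of a reduced one.
This is the argument of \cite{Barv95,Pata98}.

\begin{definition}[Strong solvability]
The map $L$ is \emph{strongly solvable with respect to} an ordering cone
$C\subset\R^n$ if $\Kmap(Q)$ has a $C$-greatest element for every
$Q\in\Qset$. It is \emph{strongly solvable} if this is so for some $C$.
\end{definition}

\begin{definition}[Tight vectors, bases and chambers]
A vector $c\in\R^n$ is \emph{tight} for $L$ if $\Mset(c)\ne\varnothing$
and $d(Z)\ge n$ for all $Z\in\Mset(c)$. A \emph{basis} for a tight vector
$c$ is the range of a matrix $Z\in\Mset(c)$ with $d(Z)=n$. A basis is
\emph{thick} if none of its blocks has dimension one. A \emph{chamber} is
a connected component of the interior of the set of tight vectors.
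\end{definition}

For blocks of size one, these are the nondegenerate bases and the
chambers of parametric linear programming.

\begin{lemma}[Properties of bases]\label{lem:bases}
Let $c$ be tight. Then:
\begin{itemize}
\item[(i)] the range of every $Z\in\Mset(c)$ contains a basis;
\item[(ii)] for each basis $W$, the map $L_W$ is bijective and
$\Mset(c)\cap\Hs(W)$ is a singleton $\{Z_W\}$; the cone $L^*\Hs_+(W)$ has
$c$ in its interior, and its boundary points have the form $L^*Z$ with
$Z\succeq0$ and $d(Z)<n$;
\item[(iii)] every block subspace close to a basis is a basis, and $Z_W$
depends continuously on $W$;
\item[(iv)] if $W^i$ are bases of one type and $Z_{W^i}\to Z$, then
$\ran Z$ is a basis of that type and $W^i\to\ran Z$.
\end{itemize}
\end{lemma}

\begin{proof}
By tightness, $Z\in\Mset(c)$ is reduced if and only if $d(Z)=n$. This
gives (i) and (ii). For (iii), write a nearby subspace as $UW$, with $U$
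block unitary and close to $I$. The equation $L^*(UZU^*)=c$ has a unique
solution $Z\in\Hs(W)$. It is close to $Z_W$, hence positive definite on
$W$. In (iv), no block rank increases in the limit, and none decreases
because $d(Z)\ge n$. So the ranges converge.
\end{proof}

The next statement is the semidefinite counterpart of the basis
criterion in \cite{CotVei72}.

\begin{proposition}[Solvability via tightness]\label{pro:chamber}
\
\begin{itemize}
\item[(i)] If $L$ is strongly solvable with respect to $C$, then every
$c\in\inte C^+$ is tight.
\item[(ii)] Let $G\subseteq\R^n$ be open and connected. Suppose that $G$
meets $L^*\Hs_+$ and contains no vector $L^*Z$ with $Z\succeq0$ and
$d(Z)<n$. Then all the elements of $G$ are tight and have the same bases,
and $L$ is strongly solvable with respect to $G^+$.
\end{itemize}
Consequently, $L$ is strongly solvable if and only if it has a chamber,
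and every chamber is an open convex cone.
\end{proposition}

\begin{proof}
(i) The left side of \eqref{eq:duality} is finite at $Q=I$, so
$\Mset(c)\ne\varnothing$. It suffices to show that $d(W)\ge n$ when $W$
is the range of a reduced $Z\in\Mset(c)$. In this case $L_W$ is onto, so
$Q=I-\Pi_W\in\Qset$. Since $QZ=0$, the origin maximizes
$\langle c,\cdot\rangle$ over $\Kmap(Q)$. It is therefore the
$C$-greatest element. For each $c'\in C^+$, both sides of
\eqref{eq:duality} then vanish, so $\Mset(c')$ meets $\Hs(W)$. Thus
$C^+\subseteq L^*\Hs(W)$, and $d(W)\ge n$.

(ii) Any $c\in G\cap L^*\Hs_+$ is tight. If $W$ is a basis for $c$, then
$G$ misses the boundary of $L^*\Hs_+(W)$ by Lemma \ref{lem:bases}(ii), so
it lies in the interior of this cone. Hence all the elements of $G$ are
tight and have $W$ as a basis. Moreover, $L_Wy\succeq0$ implies
$y\in G^+$. Given $Q\in\Qset$, it follows that
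$$
  \Kmap(Q)\subseteq x_W-G^+,\qquad\hbox{ where } x_W=L_W^{-1}Q_W,
$$
for every basis $W$. As $\langle c,\cdot\rangle$ is positive on
$G^+\setminus\{0\}$, it attains its maximum over $\Kmap(Q)$ at some $x$.
By duality and Lemma \ref{lem:bases}(i), $\ker(Q-Lx)$ contains a basis
$W$. Then $x=x_W$, so $x$ is $G^+$-greatest.

Finally, if $\Gamma$ is a chamber, (ii) and (i) show that the open convex
cone $\inte\Gamma^{++}\supseteq\Gamma$ consists of tight vectors. So it
equals $\Gamma$.
\end{proof}

\begin{remark}[Two criteria are enough]\label{rem:two}
Let $C\subset\R^m$ be an ordering cone, with $m\ge2$. Suppose that the
problem with $f=B(x-z)$ and constraint $\Kmap(Q)$ has a strong solution
for all $Q\in\Qset$ and all $B$ in a nonempty open set of $m\times n$
matrices. Then $L$ is strongly solvable. Indeed, take linearly
independent $\lambda_1,\lambda_2\in C^+$. The pairs
$(B^*\lambda_1,B^*\lambda_2)$ cover a product $G_1\times G_2$ of open
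balls. The support function of $\Kmap(Q)$ is finite on $G_1$, hence
differentiable at some $c_1\in G_1$. The unique maximizer for $c_1$ is
then a maximizer for every $c_2\in G_2$, so it is $G_2^+$-greatest.
\end{remark}

\subsection{Elements of Rank Reduction}

The first lemma extends the theorem of \cite{Barv01} to several blocks.
Its second case is essentially Barvinok's argument.

\begin{lemma}[Isolation of thick bases]\label{lem:thick}
Let $W$ be a thick basis for a tight vector $c$, and let $V$ be a block
subspace strictly containing $W$. Then $\Mset(c)\cap\Hs(V)$ is unbounded.
\end{lemma}

\begin{proof}
One may assume that $V$ is obtained by adding one vector $v$ to $W_1$.
Put $k=\dim W_1$, and suppose that $\mathcal F=\Mset(c)\cap\Hs(V)$ is
compact. Choose $D\in\Hs(W)$ with $L^*D=L^*(vv^*)$. For small $t>0$, the
matrix $Z_W+t(vv^*-D)$ belongs to $\mathcal F$ and is positive definite
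on $V$. So $\mathcal F$ is a convex body of dimension $d(k+1)-d(k)$, and
its relative boundary consists of its elements that are singular on $V$.

If $k=0$, then $\mathcal F$ is a segment with endpoint $Z_W$. At the other
endpoint $Z$, the first block has rank one, while some block $j\ne1$ has
rank less than $k_j=\dim W_j\ge2$. Therefore
$$
  d(Z)\le n+1-\bigl(d(k_j)-d(k_j-1)\bigr)<n,
$$
which contradicts tightness.

If $k\ge2$, consider the hyperplanes $W_1'$ of $V_1$ for which
$W'=W_1'\oplus W_2\oplus\dots\oplus W_b$ is a basis. They form a nonempty
subset of the projective space $\F{\rm P}^k$. This subset is open by
Lemma \ref{lem:bases}(iii), and closed by Lemma \ref{lem:bases}(iv) and
compactness. Hence $W_1'\mapsto Z_{W'}$ is a continuous injection of
$\F{\rm P}^k$ into the relative boundary of $\mathcal F$. The latter is a
sphere of dimension $d(k+1)-d(k)-1=\dim_\R\F{\rm P}^k$. By invariance of
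domain the injection is a homeomorphism. This is impossible, since
$\F{\rm P}^k$ is not a sphere for $k\ge2$.
\end{proof}

\begin{lemma}[Continuity of the optimal basis]\label{lem:cont}
Let $c$ be a tight vector having a thick basis $W^0$. Then, for every
$Q\in\Qset$, the function $\langle Q,\cdot\rangle$ has a unique minimizer
over $\Mset(c)$. Its range $W(Q)$ is a basis of the same type as $W^0$,
and it depends continuously on $Q$.
\end{lemma}

\begin{proof}
Let $Z$ be a minimizer and $V=\ran Z$. If $Z'\in\Mset(c)\cap\Hs(V)$, then
$Z+t(Z-Z')\in\Mset(c)$ for small $t>0$, so $Z'$ is a minimizer too. Thus
$\Mset(c)\cap\Hs(V)$ is bounded, and some minimizer has the form $Z_W$.
If $W$ is thick, this minimizer is unique. Indeed, the midpoint of $Z_W$
and any other minimizer has range $V\supseteq W$, and Lemma
\ref{lem:thick} gives $V=W$.

Let $\Qset'$ be the set of those $Q\in\Qset$ that have a minimizer $Z_W$
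with $W$ of the type of $W^0$. It contains $I-\Pi_{W^0}$. It is closed in
$\Qset$, by upper semicontinuity of the minimizers and Lemma
\ref{lem:bases}(iv). It is also open. Indeed, for $Q'$ near $Q\in\Qset'$
all the minimizers are close to $Z_W$, so their block ranks are at least
those of $Z_W$. A minimizer with $d=n$ must then have exactly these
ranks. Since $\Qset$ is convex, $\Qset'=\Qset$. Continuity follows from
uniqueness and Lemma \ref{lem:bases}(iv).
\end{proof}

The next lemma is the key step. It converts a lower bound on the ranks in
$\Mset(c)$ into a matrix $Ly$ with at most one positive eigenvalue.

\begin{lemma}[One positive direction]\label{lem:key}
Suppose that:
\begin{itemize}
\item[(i)] $c$ is tight and has a thick basis of type $(k_1,\dots,k_b)$;
\item[(ii)] $A$ is a subspace of $\F^{N_j}$ of dimension $N_j-k_j+1$, for
some $j$.
\end{itemize}
Then there exists $a\in A$ such that $Za\ne0$ for all $Z\in\Mset(c)$. If
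moreover $c$ belongs to a chamber $\Gamma$, then there exists
$y\in\Gamma^+\setminus\{0\}$ such that $Ly\preceq0$ on the hyperplane
$a^\perp\subset\F^N$.
\end{lemma}

\begin{proof}
Let $W(\cdot)$ be as in Lemma \ref{lem:cont}. The first claim is that for
every $t>0$ there is a unit vector $a_t\in A$ with
\begin{equation}\label{eq:borsuk}
  a_t\in W(I+t\,a_ta_t^*).
\end{equation}
For $\tau\in[0,t]$ and a unit vector $a\in A$, let $\Pi(\tau,a)$ be the
projector onto the orthogonal complement of $W(I+\tau aa^*)_j$ in
$\F^{N_j}$. It is uniformly continuous in $(\tau,a)$ and even in $a$.
Choose $0=\tau_0<\dots<\tau_p=t$ such that
$\|\Pi(\tau_i,a)-\Pi(\tau_{i+1},a)\|<1$ for all $i$ and $a$. Then each
$\Pi(\tau_i,a)$ is injective on the range of $\Pi(\tau_{i+1},a)$. The map
$$
  a\mapsto\Pi(\tau_0,a)\Pi(\tau_1,a)\cdots\Pi(\tau_p,a)\,a
$$
is odd and continuous on the unit sphere of $A$. Its values lie in the
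range of $\Pi(0,a)$, which does not depend on $a$ and has dimension
$N_j-k_j<\dim A$. By the Borsuk--Ulam theorem the map vanishes at some
$a_t$. By injectivity $\Pi(t,a_t)a_t=0$, which is \eqref{eq:borsuk}.

Now let $t\to\infty$ along a sequence for which $a_t\to a$. Suppose that
$Za=0$ for some $Z\in\Mset(c)$. Then some basis $W$ is orthogonal to $a$.
Choose block unitary matrices $U_t\to I$ with $U_ta=a_t$. For large $t$,
the subspace $W^t=U_tW$ is a basis orthogonal to $a_t$, and
$Z_{W^t}\to Z_W$. The minimizer $Z_t$ for $Q=I+t\,a_ta_t^*$ therefore
satisfies
$$
  \tr Z_t+t\,a_t^*Z_ta_t\le\tr Z_{W^t}=O(1).
$$
Along a subsequence, $Z_t$ converges to a matrix $Z_\infty\succeq0$ with
$Z_\infty a=0$. On the other hand, \eqref{eq:borsuk} and Lemma
\ref{lem:bases}(iv) give $a\in\ran Z_\infty$. This contradiction proves
the first assertion.

So no basis for $c$ is orthogonal to $a$. All the elements of $\Gamma$
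have the same bases, hence $\Gamma$ is disjoint from the convex cone
$L^*\Hs_+(a^\perp)$. A vector $y$ separating these two cones has the
required properties.
\end{proof}


\section{Strong solvability and Riccati inequalities}\label{Sect:3}

In a Leontief system of scalar inequalities, each constraint has at most
one positive coefficient. For a single matrix inequality, strong
solvability is governed by the combinations $Ly$ with at most one
positive eigenvalue.

\begin{theorem}[One matrix inequality]\label{thm:single}
Let $b=1$ and $n\ge2$, and let $C\subset\R^n$ be an ordering cone. Then
$L$ is strongly solvable with respect to $C$ if and only if:
\begin{itemize}
\item[(i)] $n=d(k)$ for an integer $k$;
\item[(ii)] $L^*\Hs_+$ meets $\inte C^+$;
\item[(iii)] every subspace of $\F^N$ of dimension less than $k$ lies in
a hyperplane on which $Ly\preceq0$ for some $y\in C\setminus\{0\}$.
\end{itemize}
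In this case the greatest element $s(Q)$ is a real-analytic function of
$Q\in\Qset$, and $Q-Ls(Q)$ has corank exactly $k$.
\end{theorem}

\begin{proof}
Assume (i)--(iii). If $Z\succeq0$ has rank less than $k$, then (iii)
provides $y\in C\setminus\{0\}$ with $\langle y,L^*Z\rangle\le0$. So
$L^*Z\notin\inte C^+$, and Proposition \ref{pro:chamber}(ii) applies with
$G=\inte C^+$.

Conversely, let $L$ be strongly solvable with respect to $C$. Then
$\inte C^+$ lies in a chamber $\Gamma$, which gives (ii) and
$\Gamma^+\subseteq C$. Fix $c\in\inte C^+$. A basis for $c$ has dimension
$k$ with $d(k)=n\ge2$, so (i) holds and the basis is thick. A subspace of
dimension less than $k$ is orthogonal to some $A$ of dimension $N-k+1$.
Thus (iii) follows from Lemma \ref{lem:key}.

Let $V=\ker(Q-Ls(Q))$. The set $\Mset(c)\cap\Hs(V)$ is the set of
minimizers in \eqref{eq:duality}, so it is bounded and $V\supseteq W(Q)$.
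Lemma \ref{lem:thick} gives $V=W(Q)$. The positive semidefinite matrices
of corank $k$ form an analytic manifold, whose tangent space at $Q-Ls(Q)$
is $\{D:\ D_V=0\}$. Since $L_V$ is bijective, the inverse function
theorem represents each $Q'$ near $Q$ as $Lx+S$, with $S$ in this
manifold and $(x,S)$ analytic in $Q'$. As $\ker S$ is a basis, $x$
maximizes $\langle c,\cdot\rangle$ over $\Kmap(Q')$. Hence $x=s(Q')$.
\end{proof}

The main result concerns any number of blocks. Let $\F=\Cx$ and write
$Lx=\sum_{l=1}^nx_lA_l$. Replacing the unknowns by matrices of size $r$
gives the map
$$
  L^{(r)}=L\otimes\id:\ (\Hs^r)^n\longrightarrow
  \Hs^{N_1r}\times\dots\times\Hs^{N_br},\qquad
  L^{(r)}X=\sum_{l=1}^nA_l\otimes X_l .
$$
It has $nr^2$ real unknowns and acts on $\Cx^N\otimes\Cx^r$. Its
right-hand sides range over the whole target space.

\begin{definition}[Riccati operator]
Let $k_1,\dots,k_b\ge0$. A linear map
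$\Ric:\Hs^{k_1}\times\dots\times\Hs^{k_b}\to\Hs$ is a \emph{Riccati
operator} if its blocks have the form
\begin{equation}\label{eq:riccati}
  \Ric(P)_j=E_j^*P_jE_j-\sum_{i,\nu}F_{ij\nu}^*P_iF_{ij\nu},
\end{equation}
with $k_j\times N_j$ matrices $E_j$ and finitely many $k_i\times N_j$
matrices $F_{ij\nu}$. It is \emph{stabilizable} if $\Ric^*Z\succ0$ for
some $Z\succeq0$.
\end{definition}

Since $(\Ric^*Z)_j\preceq E_jZ_jE_j^*$ for $Z\succeq0$, one has
\begin{equation}\label{eq:ricrank}
  Z\succeq0,\quad \Ric^*Z\succ0\qquad\Longrightarrow\qquad
  d(Z)\ge\sum_jd(k_j).
\end{equation}
Stabilizability also forces each $E_j$ to have full row rank, so that
$E_j=(I\ \ 0)$ after a congruence. The system $\Ric(P)\preceq Q$ is then
the Bellman inequality of linear-quadratic control with multiplicative
noise and Markov jumps. The continuous-time inequalities are included,
because $-(E^*PF+F^*PE)$ equals
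$\frac12(E-F)^*P(E-F)-\frac12(E+F)^*P(E+F)$.

\begin{theorem}[Riccati structure of strongly solvable systems]
\label{thm:riccati}
Let $\F=\Cx$ and let $L:\R^n\to\Hs$ be linear. The following assertions
are equivalent:
\begin{itemize}
\item[(a)] $L^{(r)}$ is strongly solvable for every $r\ge1$;
\item[(b)] $L^{(r)}$ is strongly solvable for some
$r\ge\max\{2,\lfloor\sqrt n\rfloor\}$;
\item[(c)] there is a linear isomorphism
$T:\Hs^{k_1}\times\dots\times\Hs^{k_b}\to\R^n$ such that $LT$ is a
stabilizable Riccati operator.
\end{itemize}
Moreover, given $r$ and an ordering cone as in {\rm (b)}, one can choose
$T$ so that the greatest elements for that cone are the images under
$T\otimes\id$ of the greatest solutions, in the Loewner order, of
$(LT\otimes\id)P\preceq Q$.
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(a). Put $\Ric=LT$. By \eqref{eq:ricrank}, Proposition
\ref{pro:chamber}(ii) applies to $\Ric$, with $G$ the set of positive
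definite tuples. So $\Ric$ is strongly solvable for the Loewner order.
The map $L^{(r)}(T\otimes\id)=\Ric\otimes\id$ is again a Riccati
operator, with coefficients $E_j\otimes I$ and $F_{ij\nu}\otimes I$. It is
stabilizable, as one sees by replacing $Z$ with $Z\otimes I$. Hence the
same conclusion holds for every $r$.

(a)$\Rightarrow$(b) is obvious.

(b)$\Rightarrow$(c). Let $C$ be the ordering cone in (b), and let
$\Gamma\subset(\Hs^r)^n$ be the chamber of $L^{(r)}$ containing
$\inte C^+$.

\smallskip
\emph{Step 1: an invariant basis.} For an $r\times r$ matrix $U$, write
$UXU^*=(UX_lU^*)_l$. One has
$$
  L^{(r)*}\bigl((I\otimes U)Z(I\otimes U)^*\bigr)=U\,(L^{(r)*}Z)\,U^*.
$$
So the set of tight vectors is invariant under invertible $U$. The group
${\rm GL}_r(\Cx)$ is connected, hence $\Gamma$ is invariant too. By
duality and continuity,
\begin{equation}\label{eq:invariant}
  UYU^*\in\Gamma^+,\quad\forall Y\in\Gamma^+,\ \forall U\in\Cx^{r\times r}.
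\end{equation}
Averaging a point of the convex set $\Gamma$ over the unitary group gives
a point of the form $c\otimes I=(c_lI)_l\in\Gamma$, with $c\in\R^n$.

Let $e_1,\dots,e_r$ be the standard basis of $\Cx^r$. Compressing an
element of $\Mset(c\otimes I)$ to $\Cx^N\otimes e_1$ gives an element of
$\Mset(c)$. So there is a reduced $Z^0\in\Mset(c)$. Let $W=\ran Z^0$ have
type $(k_j)_j$. Then $Z^0\otimes I\in\Mset(c\otimes I)$ and
$$
  d(Z^0\otimes I)=r^2\sum_jk_j^2\le r^2n .
$$
Tightness of $c\otimes I$ forces $\sum_jk_j^2=n$. In particular
$k_j\le r$ for all $j$. Moreover $W\otimes\Cx^r$ is a basis for
$c\otimes I$, and it is thick because $r\ge2$.

\smallskip
\emph{Step 2: a matrix with one positive eigenvalue.} Fix $i$ with
$k=k_i\ge1$. Let $w_1,\dots,w_k$ be an orthonormal basis of $W_i$, and
let $W_i^\perp$ be the orthogonal complement of $W_i$ in $\Cx^{N_i}$. Put
$$
  u=\sum_{\alpha=1}^kw_\alpha\otimes e_\alpha,\qquad
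  A=\Cx u+W_i^\perp\otimes\Cx^r .
$$
Since $\dim A=N_ir-kr+1$, Lemma \ref{lem:key} applies to $L^{(r)}$. It
gives $a\in A$ and $Y\in\Gamma^+\setminus\{0\}$ such that
$$
  (Z^0\otimes I)a\ne0\qquad\hbox{ and }\qquad
  M=L^{(r)}Y\preceq0\ \hbox{ on } a^\perp .
$$
By the first relation one may rescale so that
$a\in u+W_i^\perp\otimes\Cx^r$. By the second, the $i$th block of $M$ has
at most one positive eigenvalue, and the other blocks are negative
semidefinite.

The matrix $M$ itself is not negative semidefinite, because
$\langle M,Z^0\otimes I\rangle=\langle Y,c\otimes I\rangle>0$. It follows
that
\begin{equation}\label{eq:kernel}
  \ker M\subseteq a^\perp .
\end{equation}
Indeed, otherwise every vector could be moved into $a^\perp$ by adding an
element of $\ker M$. This does not change the quadratic form of $M$, and
so one would get $M\preceq0$.

\smallskip
\emph{Step 3: nondegeneracy.} The claim is that $R=\sum_lc_lY_l$ is
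positive definite on $\Cx^k={\rm span}\{e_1,\dots,e_k\}$. Take a unit
vector $e\in\Cx^k$ and put $\Pi=ee^*$. By \eqref{eq:invariant},
$$
  e^*Re=\langle\Pi Y\Pi,c\otimes I\rangle\ge0 .
$$
If equality holds, then $\Pi Y\Pi=0$, since $c\otimes I$ is interior to
$\Gamma$. Using \eqref{eq:invariant} again, one finds
$$
  (I+t\Pi)Y(I+t\Pi)=Y+t(\Pi Y+Y\Pi)\in\Gamma^+,\quad\forall t\in\R .
$$
The cone $\Gamma^+$ contains no line, so $\Pi Y_l+Y_l\Pi=0$ for all $l$.
Applying this to $e$ gives $Y_le=0$. Hence $M(w_\alpha\otimes e)=0$ for
all $\alpha$. By \eqref{eq:kernel},
$$
  0=a^*(w_\alpha\otimes e)=u^*(w_\alpha\otimes e)=e_\alpha^*e,
  \qquad\alpha=1,\dots,k,
$$
which contradicts $\|e\|=1$.

\smallskip
\emph{Step 4: the change of variables.} Let $\widetilde Y_l$ and
$\widetilde R$ be the upper left $k\times k$ corners of $Y_l$ and $R$.
Define $T_i:\Hs^k\to\R^n$ by
$$
  (T_iP)_l=\sum_{\alpha,\beta=1}^k(\widetilde Y_l)_{\alpha\beta}P_{\alpha\beta}.
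$$
Step 3 gives $T_i^*c=\widetilde R^{\top}\succ0$. Write the compression of
$M$ to $\Cx^N\otimes\Cx^k$ as
$$
  \widetilde M=\sum_lA_l\otimes\widetilde Y_l
  =\sum_{\alpha,\beta}M_{\alpha\beta}\otimes e_\alpha e_\beta^* .
$$
Then $LT_iP=\sum_{\alpha,\beta}P_{\alpha\beta}M_{\alpha\beta}$, that is,
$\widetilde M$ is the Choi matrix of $LT_i$. Decompose each block of
$\widetilde M$ spectrally into terms $\pm vv^*$. If
$v=\sum_\alpha v_\alpha\otimes e_\alpha$, such a term contributes
$\pm F^*PF$ to $LT_iP$, where $F^*$ has columns $v_1,\dots,v_k$. By Step
2, at most one term has the plus sign, and it lies in the $i$th block.

Carry out Steps 2--4 for each $i$ with $k_i\ge1$, and put
$T(P)=\sum_iT_iP_i$. Then $\Ric=LT$ has the form \eqref{eq:riccati}. It is
stabilizable, since $\Ric^*Z^0=T^*c\succ0$. By \eqref{eq:ricrank}, the
vector $T^*c$ is tight for $\Ric$, so $\Ric$ is injective by Lemma
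\ref{lem:bases}(ii). Thus $T$ is injective, and it is an isomorphism
because $\sum_jk_j^2=n$.

Finally, for each strictly feasible $Q$, the $C$-greatest element
coincides with the $\Gamma^+$-greatest one, as $\Gamma^+\subseteq C$. So
it is the unique maximizer of $\langle c\otimes I,\cdot\rangle$. Since
$T^*c\otimes I\succ0$, the image of the Loewner-greatest solution is also
this maximizer.
\end{proof}

The restriction $r\ge2$ is needed already for $n=1$. The system
$x\le q_1$, $x\le q_2$ always has a greatest solution, but it is not of
the form (c). Its failure for matrix unknowns is the antilattice
phenomenon of Kadison \cite{Kadi51}. The next example, based on maps of
the kind introduced in \cite{Choi72}, shows that $\sqrt n$ is also the
right threshold.

\begin{example}\label{ex:level}
Let $k\ge2$, identify $\R^{k^2}$ with $\Hs^k$, and put
$$
  LP=(P,-\Phi(P)),\qquad \Phi(P)=(k-\tfrac12)(\tr P)I-P .
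$$
For $v\in\Cx^k\otimes\Cx^r$ one has
$(\Phi\otimes\id)(vv^*)=(k-\frac12)I\otimes\varrho-vv^*$, where $\varrho$
is the partial trace of $vv^*$. This matrix is positive semidefinite
exactly when ${\rm rank}\,\varrho\le k-\frac12$. So $\Phi\otimes\id$
preserves the Loewner order for $r<k$. For such $r$, the greatest
solution of a feasible system with right-hand side $(Q_1,Q_2)$ is $Q_1$.

For $r=k$ there is no chamber. By Step 1 of the above proof, it suffices
to check that no $c\otimes I$ is tight. Note that
$L^*(Z_1,Z_2)=Z_1-\Phi(Z_2)$. If $c\succ0$, choose $v$ with
$(\Phi\otimes\id)(vv^*)\not\succeq0$. For some $t>0$, the matrix
$Z_1=c\otimes I+t(\Phi\otimes\id)(vv^*)$ is positive semidefinite and
singular. Then $(Z_1,tvv^*)\in\Mset(c\otimes I)$ has
$d\le(k^2-1)^2+1<k^4$. If $c\not\succ0$, take $0\ne w\in\Cx^k$. Since
$\Phi(ww^*)\succ0$, the matrix $Z_1=c+t\Phi(ww^*)$ is positive
semidefinite and singular for some $t\ge0$. Then
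$(Z_1,tww^*)\otimes I\in\Mset(c\otimes I)$ has
$d\le k^2((k-1)^2+1)<k^4$.
\end{example}

One might hope to recover a Riccati form for scalar unknowns by allowing
any positive map in place of the sum in \eqref{eq:riccati}. This fails
too.

\begin{example}\label{ex:hexagon}
Let $\F=\R$. Consider the convex hexagon with consecutive vertices
$$
  (1,-1),\ (1,1),\ (0,2),\ (-1,1),\ (-1,-1),\ (0,-3),
$$
which lie on no conic. Append a third coordinate $1$ to get
$p_1,\dots,p_6\in\R^3$, and let $C$ be the cone they generate. Define
$L:\R^3\to\Hs^6$ by $(Ly)_{ij}=\det(y,p_i,p_j)$ for $i\le j$. Then $L$ is
strongly solvable with respect to $C$. To see this, apply Theorem
\ref{thm:single} with $k=2$. The vectors
$L^*\bigl((e_i\pm e_j)(e_i\pm e_j)^\top\bigr)=\pm2p_i\times p_j$, for
$i<j$, show that $L^*\Hs_+=\R^3$. It remains to check (iii).

Given $v\in\R^6$, extend the indices by $p_{i+6}=p_i$ and
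$v_{i+6}=-v_i$. Then
$$
  v^\top(Lp_l)v=2\sum_{l<i<j<l+6}v_iv_j\det(p_l,p_i,p_j).
$$
Let $h$ be a linear form vanishing at $p_l$ and positive at the other
generators. For $l<i<j<l+6$ one can write
$\det(p_l,p_i,p_j)=h(p_i)h(p_j)(\sigma_j-\sigma_i)$, with increasing
numbers $\sigma_i$. Putting $w_i=v_ih(p_i)$, one gets
$v^\top(Lp_l)v=\sum_{i,j}w_iw_j|\sigma_i-\sigma_j|$. If $\sum_iw_i=0$,
this sum equals $-2\int(\sum_{\sigma_i<t}w_i)^2dt\le0$. So
$Lp_l\preceq0$ on the hyperplane
$$
  \sum_{l<i<l+6}v_ih(p_i)=0 .
$$
By continuity, the same holds for every nonzero $h\in C^+$ vanishing at
$p_l$. Now fix $v$ and let $h$ go once around the boundary of $C^+$, while
$l$ increases from $0$ to $6$. The last sum varies continuously and ends
at the opposite of its initial value. Thus $v$ lies on one of these
hyperplanes, which proves (iii).

Suppose that $LTP=E^\top PE-\Phi(P)$, where $T:\Hs^2\to\R^3$ is an
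isomorphism and $\Phi$ is a linear map preserving positive
semidefiniteness. Given $i$, choose $u\ne0$ orthogonal to $Ee_i$ and put
$y=T(uu^\top)$. Since $(Ly)_{ii}=0$, one obtains $\Phi(uu^\top)e_i=0$,
and hence $(Ly)e_i=0$. This means that $y$ is parallel to $p_i$. So all
six vertices lie on the conic $\det T^{-1}y=0$, a contradiction.
\end{example}


\section{Stability and optimality conditions}\label{Sect:4}

The linear theory also governs the local behaviour of nonlinear problems.
Consider $(\VEP(\xi))$ under canonical perturbations, that is, with
$\xi=(Q,B)\in\Hs\times\R^{m\times n}$ and
$$
  \Kmap(\xi)=\Kmap(Q)=\{x\in\R^n:\ g(x)\preceq Q\},\qquad
  f(\xi,x,z)=f_0(x,z)+B(z-x).
$$
Matrices carry the operator norm, and $\|\xi\|=\max\{\|Q\|,\|B\|\}$. Fix
$\bar\xi=(\bar Q,0)$ and $\bar x\in\Equi(\bar\xi)$. Recall that $\Equi$
has the \emph{Aubin property} around $(\bar\xi,\bar x)$ if there are
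$\ell,\rho>0$ such that
\begin{equation}\label{eq:aubin}
  \dist{x}{\Equi(\xi')}\le\ell\|\xi-\xi'\|
\end{equation}
whenever $\|\xi-\bar\xi\|\le2\rho$, $\|\xi'-\bar\xi\|\le2\rho$,
$x\in\Equi(\xi)$ and $\|x-\bar x\|\le\rho$. Put
$$
  V=\ker(\bar Q-g(\bar x)),\qquad Lh=(\Der g(\bar x)h)_V,\qquad
  J=\Der_zf_0(\bar x,\bar x),
$$
and let $\Lambda$ be the set of unit vectors in $C^+$. From now on, tight
vectors and bases refer to this map $L:\R^n\to\Hs(V)$, whose values are
regarded as block diagonal matrices on $V$.

\begin{theorem}[Characterization of the Aubin property]\label{thm:aubin}
Suppose that:
\begin{itemize}
\item[(i)] $g$ and $f_0$ are of class $C^2$, and $f_0(x,x)=0$ for all $x$;
\item[(ii)] $C\subset\R^m$ is an ordering cone and $m\ge2$;
\item[(iii)] $\Kmap(\bar Q+\delta I)$ is bounded for some $\delta>0$.
\end{itemize}
Then the following assertions are equivalent:
\begin{itemize}
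\item[(a)] $\Equi$ has the Aubin property around $(\bar\xi,\bar x)$;
\item[(b)] the following three conditions hold:
\begin{itemize}
\item[(b$_1$)] $Lh\prec0$ on $V$ for some $h\in\R^n$;
\item[(b$_2$)] $f_0(\bar x,z)\in\inte C$ for every
$z\in\Kmap(\bar Q)\setminus\{\bar x\}$;
\item[(b$_3$)] $-J^*\lambda$ is tight for every $\lambda\in\Lambda$;
\end{itemize}
\item[(c)] there are $\gamma>0$ and a Lipschitz function $s$ of $Q$ alone,
with $s(\bar Q)=\bar x$, such that for all $(\xi,x)$ near
$(\bar\xi,\bar x)$ one has $s(Q)\in\Equi(\xi)$ and
\begin{equation}\label{eq:erbo}
  \|x-s(Q)\|\le\mf(\xi,x)/\gamma .
\end{equation}
\end{itemize}
Hypothesis {\rm (iii)} is needed only for {\rm (b)$\Rightarrow$(c)}.
\end{theorem}

\begin{proof}
By (ii), the set $\Lambda$ is compact and connected, and it contains two
linearly independent vectors. Say that $(\xi,x)$, with $x\in\Kmap(Q)$, is
\emph{$\epsilon$-sharp} if
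$$
  \langle\lambda,f(\xi,x,z)\rangle\ge\epsilon\|z-x\|,\quad
  \forall z\in\Kmap(Q),\ \forall\lambda\in\Lambda .
$$
This is equivalent to $x\in\Equi(Q,B+\Delta)$ for all
$\|\Delta\|\le\epsilon$. By (i), when $x$ and $z$ tend to a common limit,
one has uniformly in $\xi$
\begin{equation}\label{eq:anti}
  f(\xi,x,z)+f(\xi,z,x)=o(\|z-x\|).
\end{equation}

(c)$\Rightarrow$(a). By \eqref{eq:erbo}, $s(Q)$ is the only solution near
$\bar x$. So (a) follows from the Lipschitz continuity of $s$.

\smallskip
(a)$\Rightarrow$(b). Let $\mathcal G$ be the set of points
$(\xi,x)\in\graph\Equi$ with $\|\xi-\bar\xi\|<\rho$ and
$\|x-\bar x\|<\rho$. Call a point of $\mathcal G$ \emph{regular} if the
block ranks of $Q-g(x)$ are constant near it on $\mathcal G$. Regular
points are dense in $\mathcal G$, because the block ranks are lower
semicontinuous and any point where their sum is locally maximal is
regular.

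\emph{Step 1: regular points are sharp.} Let $(\xi',x')$ be regular, with
$\xi'=(Q',B')$. Let $\mathcal N$ be the manifold of positive semidefinite
matrices having the block ranks of $Q'-g(x')$. Given $\eta\in\Hs$,
\eqref{eq:aubin} provides $x_t\in\Equi(Q'+t\eta,B')$ with $x_t-x'=O(t)$.
By regularity, $Q'+t\eta-g(x_t)\in\mathcal N$ for small $t>0$. So
$\eta-\Der g(x')h$ is tangent to $\mathcal N$ for some $h$. As $\eta$ is
arbitrary, the map $x\mapsto Q'-g(x)$ is transversal to $\mathcal N$ at
$x'$. Hence, near $x'$, the preimage of $\mathcal N$ is a $C^2$ manifold
contained in $\Kmap(Q')$. Let $\psi$ be a local parametrization of it,
defined near $0\in\R^e$, with $\psi(0)=x'$.

For $B$ near $B'$, every element of $\Equi(Q',B)$ near $x'$ has the form
$\psi(w)$, again by regularity. The map
$w'\mapsto f((Q',B),\psi(w),\psi(w'))$ takes values in $C$ and vanishes
at $w$. Since $C$ is pointed, its derivative vanishes there, that is,
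$$
  \Psi(w,B):=\bigl(\Der_zf_0(\psi(w),\psi(w))+B\bigr)\Der\psi(w)=0 .
$$
The map $\Psi$ is of class $C^1$. For $B=B'+t\Delta$, \eqref{eq:aubin}
provides solutions $w_t=O(t)$ of this equation. So $\Delta\Der\psi(0)$
lies in the range of $\Der_w\Psi(0,B')$ for every $\Delta$. The matrices
$\Delta\Der\psi(0)$ fill $\R^{m\times e}$, whence $me\le e$ and $e=0$.
Therefore $x'\in\Equi(Q',B)$ for all $B$ near $B'$, and $(\xi',x')$ is
$\epsilon'$-sharp for some $\epsilon'>0$.

\emph{Step 2: a uniform constant.} Fix $\lambda\in\Lambda$. By Step 1 and
\eqref{eq:anti}, one has $\langle\lambda,f(\xi',x,x')\rangle<0$ for all
$x\in\Kmap(Q')\setminus\{x'\}$ in a neighbourhood of $x'$. This
inequality is unaffected if $B'$ is replaced by $B'+\Delta$, with
$\Delta$ in the convex set
$$
  \mathcal D_\lambda=\{\Delta:\ \Delta^*\lambda=0,\ \|\Delta\|\le\rho\}.
$$
For such $\Delta$, the neighbourhood contains no solution other than
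$x'$. Consider the set of all $\Delta$ with $x'\in\Equi(Q',B'+\Delta)$.
It is closed and convex, and it contains $0$. By \eqref{eq:aubin}, its
intersection with $\mathcal D_\lambda$ is open in $\mathcal D_\lambda$.
So it contains $\mathcal D_\lambda$.

Choose linearly independent $\lambda_1,\lambda_2\in\Lambda$. Since
$\lambda_1^\perp+\lambda_2^\perp=\R^m$, the convex hull of
$\mathcal D_{\lambda_1}\cup\mathcal D_{\lambda_2}$ contains a ball of some
radius $\epsilon>0$ about $0$. Thus all the regular points are
$\epsilon$-sharp, with the same $\epsilon$.

Any $(\xi,x)\in\mathcal G$ is a limit of points of $\mathcal G$ with
right-hand side $Q+tI$, $t\downarrow0$. It is therefore a limit of
regular points with right-hand sides $Q'\succ Q$. As
$\Kmap(Q)\subseteq\Kmap(Q')$, passing to the limit shows that every point
of $\mathcal G$ is $\epsilon$-sharp. At $(\bar\xi,\bar x)$ this gives
(b$_2$).

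\emph{Step 3: linearization.} Given $\eta\in\Hs(V)$, take
$x_t\in\Equi(\bar Q+t\eta,0)$ with $x_t-\bar x=O(t)$. Let $h$ be a cluster
point of $(x_t-\bar x)/t$ as $t\downarrow0$. Compressing
$g(x_t)\preceq\bar Q+t\eta$ to $V$ gives $Lh\preceq\eta$. The choice
$\eta=-\Pi_V$ proves (b$_1$).

If $Lz\prec\eta$ on $V$, then $\bar x+tz\in\Kmap(\bar Q+t\eta)$ for small
$t$, by \eqref{eq:schur}. Test the sharpness of $x_t$ against this point,
divide by $t$ and pass to the limit. For $\lambda\in\Lambda$ and
$c=-J^*\lambda$, one obtains
$$
  \langle c,h-z\rangle\ge\epsilon\|h-z\| .
$$
By (b$_1$), this extends to all $z$ with $Lz\preceq\eta$. So $L$ is
strongly solvable with respect to the ordering cone
$\{y:\ \langle c,y\rangle\ge\epsilon\|y\|\}$, whose dual has $c$ in its
interior. Proposition \ref{pro:chamber}(i) gives (b$_3$).

\smallskip
(b)$\Rightarrow$(c). Fix $\lambda_0\in\Lambda$ and put
$c=-J^*\lambda_0$. Let $W$ be a basis for $c$. The connected set
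$-J^*\Lambda$ consists of tight vectors, so it lies in the interior of
$L^*\Hs_+(W)$ by Lemma \ref{lem:bases}(ii). As $L_W$ is bijective, it
follows that
\begin{equation}\label{eq:strict}
  h\ne0,\quad L_Wh\preceq0\qquad\Longrightarrow\qquad
  \langle\lambda,Jh\rangle>0,\quad\forall\lambda\in\Lambda .
\end{equation}
In particular, $\bar x$ is a strict local maximizer of
$\langle c,\cdot\rangle$ over $\Kmap(\bar Q)$.

Condition (b$_1$) is Robinson's constraint qualification. It implies that
$\Kmap$ has the Aubin property around $(\bar Q,\bar x)$. It also implies
that, for $Q$ near $\bar Q$, the local maximizers of
$\langle c,\cdot\rangle$ near $\bar x$ have Lagrange multipliers, and that
these are uniformly bounded (see \cite{BonSha00}). Let $s(Q)$ maximize
$\langle c,\cdot\rangle$ over the intersection of $\Kmap(Q)$ with a small
fixed closed ball about $\bar x$. Then $s(Q)\to\bar x$ as $Q\to\bar Q$,
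and there is $Z(Q)\succeq0$ with
$$
  \Der g(s(Q))^*Z(Q)=c,\qquad (Q-g(s(Q)))Z(Q)=0 .
$$
One may take $Z(Q)$ reduced, so that $d(Z(Q))\le n$. Every cluster point
of $Z(Q)$ as $Q\to\bar Q$ belongs to $\Mset(c)$, so it has $d\ge n$.
Hence no block rank drops in the limit, and
\begin{equation}\label{eq:limbasis}
  \hbox{if $Q_i\to\bar Q$, then a subsequence of $\ran Z(Q_i)$
  converges to a basis for $c$.}
\end{equation}

The next claim is that $((Q,0),s(Q))$ is $\epsilon$-sharp for some
$\epsilon>0$ and all $Q$ near $\bar Q$. Otherwise there are
$Q_i\to\bar Q$, $z_i\in\Kmap(Q_i)$ and $\lambda_i\in\Lambda$ such that,
with $s_i=s(Q_i)$,
$$
  \langle\lambda_i,f_0(s_i,z_i)\rangle<\|z_i-s_i\|/i .
$$
By (iii) and \eqref{eq:limbasis}, one may assume that
$$
  z_i\to z,\qquad\lambda_i\to\lambda,\qquad
  \frac{z_i-s_i}{\|z_i-s_i\|}\to h,\qquad W^i=\ran Z(Q_i)\to W,
$$
where $W$ is a basis. Condition (b$_2$) forces $z=\bar x$, and hence
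$\langle\lambda,Jh\rangle\le0$. On the other hand,
$$
  (g(z_i)-g(s_i))_{W^i}\preceq(Q_i-g(s_i))_{W^i}=0,
$$
so $L_Wh\preceq0$. This contradicts \eqref{eq:strict} and proves the
claim. In particular, $s(Q)\in\Equi(Q,B)$ for $\|B\|\le\epsilon$.

Let $\|B\|\le\epsilon/4$ and let $x$ be near $\bar x$. A point $x'$ of
$\Kmap(Q)$ nearest to $x$ is also near $\bar x$. By sharpness and
\eqref{eq:anti},
$$
  \langle\lambda_0,f(\xi,x',s(Q))\rangle\le-\tfrac\epsilon2\|x'-s(Q)\| .
$$
If $\ell'$ is a local Lipschitz constant of $f$, it follows that
$$
  \dist{f(\xi,x,s(Q))}{C}\ge\tfrac\epsilon2\|x'-s(Q)\|-\ell'\|x-x'\| .
$$
Since $\|x-x'\|=\dist{x}{\Kmap(Q)}$, this proves \eqref{eq:erbo}.

Finally, let $Q$ and $Q'$ be near $\bar Q$. The Aubin property of $\Kmap$
gives $z\in\Kmap(Q)$ with $\|z-s(Q')\|=O(\|Q-Q'\|)$. Testing the sharpness
of $s(Q)$ against $z$ yields
$$
  \langle\lambda_0,f_0(s(Q),s(Q'))\rangle\ge
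  \epsilon\|s(Q)-s(Q')\|-O(\|Q-Q'\|).
$$
Add the same inequality with $Q$ and $Q'$ interchanged. By
\eqref{eq:anti}, the left side becomes $o(\|s(Q)-s(Q')\|)$. So $s$ is
Lipschitz near $\bar Q$.
\end{proof}

For a single matrix constraint, the criterion takes a very rigid form.

\begin{corollary}[One matrix constraint]\label{cor:one}
In the setting of Theorem \ref{thm:aubin}, let $b=1$ and $n\ge2$. Then
{\rm (b$_1$)} and {\rm (b$_3$)} hold together if and only if
$L:\R^n\to\Hs(V)$ is bijective and $-(L^*)^{-1}J^*\lambda\succ0$ on $V$
for all $\lambda\in\Lambda$. In particular, if $\F=\R$ and $n$ is not a
triangular number, then $\Equi$ has the Aubin property around no point of
its graph, whatever the data satisfying {\rm (i)} and {\rm (ii)}.
\end{corollary}

\begin{proof}
Sufficiency is immediate. Conversely, let $W$ be a basis for
$c=-J^*\lambda$. It is thick, because $d(W)=n\ge2$. By (b$_1$), the set
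$\Mset(c)\subset\Hs(V)$ is bounded. So Lemma \ref{lem:thick} gives $W=V$,
and Lemma \ref{lem:bases}(ii) applies. For the last assertion, note that
$n=d(\dim V)$, and that a nonzero reference value of $B$ can be absorbed
into $f_0$.
\end{proof}

Theorem \ref{thm:aubin} supplies everything that the penalization
approach to $(\MPEC)$ requires.

\begin{theorem}[Exact penalty and necessary optimality condition]
\label{thm:optcond}
Let $(\bar\xi,\bar x)$ be a local solution to $(\MPEC)$. Suppose that:
\begin{itemize}
\item[(i)] $\varphi$ is locally Lipschitz around $(\bar\xi,\bar x)$ and
$\Omega$ is closed;
\item[(ii)] the hypotheses and condition {\rm (b)} of Theorem
\ref{thm:aubin} hold.
\end{itemize}
Then, for all large $\tau$, the pair $(\bar\xi,\bar x)$ is a local
unconstrained minimizer of
$$
  \varphi(\xi,x)+\tau\bigl(\dist{\xi}{\Omega}+\mf(\xi,x)\bigr).
$$
Moreover, there exist $(\xi^*,x^*)\in\partial\varphi(\bar\xi,\bar x)$ and
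$\Theta\in\Hs(V)$ such that
\begin{equation}\label{eq:kkt}
  \Der g(\bar x)^*\Theta=x^*,\qquad
  -\xi^*-(\Theta,0)\in\Ncone{\bar\xi}{\Omega}.
\end{equation}
The multiplier $\Theta$ can be taken in the convex hull of the matrices
$(L_W^*)^{-1}x^*$, where $W$ runs over the bases for $-J^*\lambda_0$ and
$\lambda_0\in\Lambda$ is fixed. If $b=1$ and $n\ge2$, then
$\Theta=(L^*)^{-1}x^*$.
\end{theorem}

\begin{proof}
Given $(\xi,x)$ near $(\bar\xi,\bar x)$, let $\xi'=(Q',B')$ be a point of
$\Omega$ nearest to $\xi$. The pair $(\xi',s(Q'))$ is feasible and close
to $(\bar\xi,\bar x)$. By \eqref{eq:erbo} and the Lipschitz continuity of
$s$, its distance from $(\xi,x)$ is at most a constant times
$\dist{\xi}{\Omega}+\mf(\xi,x)$. Together with (i), this proves the first
assertion.

The point $\bar\xi$ locally minimizes $\varphi(\xi,s(Q))$ over $\Omega$.
The Fermat rule and the chain rule for Lipschitz maps
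\cite[Theorem 10.49]{RocWet98} give
$(\xi^*,x^*)\in\partial\varphi(\bar\xi,\bar x)$ and
$\Theta\in\partial\langle x^*,s(\cdot)\rangle(\bar Q)$ satisfying the
inclusion in \eqref{eq:kkt}. By \cite[Theorem 9.61]{RocWet98}, $\Theta$ is
a convex combination of matrices $\Sigma^*x^*$. Here each $\Sigma$ is a
limit of derivatives $\Der s(Q_i)$, taken at points of differentiability
$Q_i\to\bar Q$.

Put $W^i=\ran Z(Q_i)$. The compression of $Q-g(s(Q))$ to $W^i$ is positive
semidefinite and vanishes at $Q=Q_i$, so its derivative vanishes there:
$$
  \bigl(\eta-\Der g(s(Q_i))\,\Der s(Q_i)\eta\bigr)_{W^i}=0,
  \quad\forall\eta\in\Hs .
$$
By \eqref{eq:limbasis}, it follows that $L_W\Sigma\eta=\eta_W$ for some
basis $W$ and all $\eta$. Thus $\Sigma^*x^*=(L_W^*)^{-1}x^*$. This matrix
lies in $\Hs(V)$, and $\Der g(\bar x)^*$ maps it to $x^*$. Both properties
pass to convex combinations. The last assertion follows from Corollary
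\ref{cor:one}.
\end{proof}

As a comment to Theorem \ref{thm:optcond}, both its hypotheses and its
conclusion are stated in terms of the problem data. In comparison with
\cite[Theorem 3.5]{Uder22}, which allows nonsmooth data and general
constraint mappings, no subtransversality is assumed, and no ball of
unspecified radius enters the stationarity condition.


\end{document}
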